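\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}

\begin{document}

\title{The Exact Cost of the Channel in\\Over-the-Air Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimax estimation of a $d$-dimensional parameter from $n$ samples that reach the estimator through $s$ uses of a Gaussian multiple-access channel (MAC). Lee, Barnes and \"Ozg\"ur bounded the risk to within a logarithmic factor in the Gaussian location and product Bernoulli models. For any fixed $s\ge d$ and any fixed power, we determine it up to an additive $o(n^{-2})$, with no restriction on the encoders or the estimator. The channel adds $\kappa/n^2$ to the centralized risk, where $\kappa$ is the least distortion of a code supported on a coset of a closed subgroup of $\R^s$. The same formula governs the excess risk in exponential families and the loss of Fisher information in general regular models. For $s=d$ we evaluate $\kappa$ in both models; in the Bernoulli model it is exponentially small in the signal-to-noise ratio $P$. In the Gaussian model, $\kappa$ has order $1/P$ for $d\le s<2d$, and order $P^{-s/d}(\ln P)^{s/d-1}$ for $s\ge2d$ and large $P$.
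\end{abstract}

\begin{IEEEkeywords}
over-the-air computation, statistical estimation, second-order minimaxity, lattice codes
\end{IEEEkeywords}

\section{Introduction}

When many wireless devices transmit at once, the receiver hears the sum of their signals. Many statistical procedures also begin by forming a sum. A server that wants to learn from data held by the devices can therefore let the channel do part of the computation, provided that it tolerates the noise that comes with the answer.

Lee, Barnes and \"Ozg\"ur \cite{lbo} posed this as a minimax problem. For Gaussian and Bernoulli means with $s\ge d$, they showed that uncoded transmission has a risk made of a statistical term of order $1/n$ and a channel term of order $1/(n^2P)$. Their main lower bound, which holds for all schemes, has order $1/(n\log n)$. The logarithmic gap can be removed by comparing with an estimator that sees all the samples. For large $n$, however, neither lower bound shows that the channel costs anything, so neither tells us whether coding can reduce the channel term.

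In this paper we find the optimal channel term. Our contributions are the following.

First, we describe a class of schemes based on \emph{coset codes}, which includes linear, lattice and hybrid codes. Such a code lets the receiver recover a sum of local statistics with an error that depends neither on the data nor on $n$. We write $\kappa$ for the least mean squared error in this class.

Second, we prove that no scheme does asymptotically better, even with encoders that are discontinuous, differ between senders and change with $n$. The proof gives a single-letter lower bound for each $n$ and shows that it increases to $\kappa$. This yields the minimax risks
\begin{align}
R_n^*&=\frac{d\sigma^2}{n}+\frac1{n^2}\Big(\kappa-\frac{4\mathrm j_d^2\sigma^4}{dB^2}\Big)+o(n^{-2}),\label{eq:gauss}\\
R_n^*&=\frac{d}{4(\sqrt n+1)^2}+\frac{\kappa}{n^2}+o(n^{-2})\label{eq:bern}
\end{align}
in the Gaussian and Bernoulli models respectively, where $\mathrm j_d$ is the first positive zero of the Bessel function $J_{d/2-1}$. The result extends to exponential families. In general regular models with finite $\kappa$, it determines to within $o(1)$ the largest trace of the Fisher information of the channel output, which is the quantity estimated in the main lower bound of \cite{lbo}.

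Third, we evaluate $\kappa$. It is explicit when $s=d$. For Gaussian samples, extra channel uses improve its decay in $P$ if and only if $s\ge2d$.

\subsection{Related works}

The optimality results of \cite{lbo}, and those of Zhan \cite{zhan}, restrict the encoder or the estimator to be affine. Mergen and Tong \cite{mergen} showed that type-based multiple access is efficient to first order. Gastpar \cite{gastpar} proved that uncoded transmission is exactly optimal when the parameter has a Gaussian prior, power is averaged over that prior, and $s=d$; see \cite{eswaran} for bounds with other priors. Our Gaussian result for $s=d$ is a minimax counterpart of his theorem in fixed dimension.

The ingredients of our codes are known. Nazer and Gastpar \cite{nazer} used lattices to compute sums with extra bandwidth, and lattice schemes were developed further in, \textit{e.g.}, \cite{goldenbaum,azimi}. Sending a quantizer index with an amplified residual is a standard hybrid technique \cite{mittal}, related to modulo-lattice modulation \cite{kochman}. What we add is a matching converse. The closest structural result we know is due to Razavikia \cite{razavikia}, who shows, for a class of functions computed in one complex channel use, that continuous encoders allowing exact noiseless recovery have a common affine form. He then optimizes over these encoders as the noise vanishes. We assume neither continuity nor exact recovery, and the noise level is arbitrary.

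We use several classical statistical tools: H\'ajek's projection \cite{hajek}, equivariant estimation in the spirit of Pitman and Hunt--Stein, and the binomial minimax estimator and bias-function method of Hodges and Lehmann \cite{hl50,hl51}. The negative term in \eqref{eq:gauss} is the centralized second-order term of Levit \cite{levit} and Bickel \cite{bickel}.

\subsection{Structure of paper}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:ach} presents the schemes, Section~\ref{sec:compare} compares them with uncoded transmission, and Section~\ref{sec:lower} states the lower bounds and the exact risks. The proofs are in Sections~\ref{sec:achproof} and~\ref{sec:lowerproof}, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}

We use the model of \cite{lbo} with the noise variance normalized to one, so our $P$ is their $P/\sigma_{\mathrm n}^2$. The samples $U_1,\dots,U_n$ are i.i.d.\ from $p_\theta$, $\theta\in\Theta\subseteq\R^d$, on a Polish space $\mathcal U$. The receiver observes
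\[
Y=\sum_{i=1}^nf_i(U_i)+Z,
\]
where $Z\sim\mathcal N(0,I_s)$ is independent of the samples. All maps are Borel. An encoder $f:\mathcal U\to\R^s$ is \emph{admissible} if
\begin{equation}\label{eq:power}
\E_\theta|f(U)|^2\le sP\quad\text{for all }\theta\in\Theta .
\end{equation}

\begin{definition}
A \emph{scheme} consists of admissible encoders $f_1,\dots,f_n$ and an estimator $\hat\theta:\R^s\to\Theta$. Its risk is $R(\theta)=\E_\theta|\hat\theta(Y)-\theta|^2$. The minimax risk $R_n^*$ is the infimum of $\sup_\theta R(\theta)$ over all schemes.
\end{definition}

A \emph{reference law} is a probability measure on $\mathcal U$ that dominates every $p_\theta$ and is equivalent to one of them. We assume that one exists. All reference laws have the same null sets, and ``almost surely'' refers to these.

In the \textbf{Gaussian location} model, $p_\theta=\mathcal N(\theta,\sigma^2I_d)$ and $\Theta=\{|\theta|\le B\sqrt d\}$. In the \textbf{product Bernoulli} model, $p_\theta=\prod_j\mathrm{Bernoulli}(\theta_j)$ and $\Theta=[0,1]^d$. In both we put $t(u)=u$. We set $v=B^2+\sigma^2$ in the first and $v=\frac14$ in the second.

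In an \textbf{exponential family} model, $p_\theta$ belongs to a minimal exponential family with sufficient statistic $t:\mathcal U\to\R^d$, mean $\theta=\E_\theta t(U)$ and covariance $\Sigma_\theta$. The set $\Theta$ is compact and convex with nonempty interior, and corresponds to interior points of the natural parameter space. Since $\Sigma_\theta$ may vary, we consider the minimax excess risk
\[
E_n^*=\inf_{\text{schemes}}\ \sup_{\theta\in\Theta}\Big[R(\theta)-\frac{\tr\Sigma_\theta}{n}\Big].
\]
The Gaussian model is the special case with $R_n^*=d\sigma^2/n+E_n^*$. For smooth compactly supported $g:\R^d\to\R^d$, let
\[
\mathcal A_g(\theta)=|g(\theta)|^2+2\tr(\Sigma_\theta\nabla g(\theta)),\quad
\beta=\inf_g\max_{\Theta}\mathcal A_g .
\]
The constant $\beta\le0$ does not involve the channel. It measures the gain from knowing that $\theta\in\Theta$.

Throughout, $d$, $s$ and the model are fixed, and constants $C$ may depend on them. We write $|\cdot|_F$ for the Frobenius norm, $\varphi$ for the density of $Z$, and $\|\chi\|^2=\E|\chi(Z)|^2$.

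\section{Results for Achievability}\label{sec:ach}

Every closed subgroup of $\R^s$ has the form $H=V\oplus L$, where $V$ is a subspace and $L$ is generated by linearly independent vectors of $V^\perp$. If all transmitted signals lie in one coset of $H$, the receiver knows $Z$ modulo $H$, however many senders there are. It can then subtract the conditional mean $\mu_H(Z)=\E[Z\mid Z+H]$, given by the Haar integrals
\[
\mu_H(z)=\frac{\int_H(z+h)\varphi(z+h)\,dh}{\int_H\varphi(z+h)\,dh}.
\]
For $M\in\R^{d\times s}$, define
\[
\psi_{H,M}(z)=M(z-\mu_H(z)),\qquad D(H,M)=\|\psi_{H,M}\|^2 .
\]

\begin{definition}
A \emph{coset code} for a statistic $t:\mathcal U\to\R^d$ consists of an admissible encoder $f$, a closed subgroup $H\subseteq\R^s$, a matrix $M$ and vectors $b,c$ such that, almost surely,
\[
f(U)\in b+H\quad\text{and}\quad t(U)=Mf(U)+c .
\]
Its \emph{distortion} is $D(H,M)$. We let $\kappa=\kappa(t)$ be the infimum of the distortion over all coset codes, with $\inf\emptyset=\infty$.
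\end{definition}

Codes with $H=\R^s$ have distortion $|M|_F^2$. By scaling, the infimum over these is $\klin/P$, where $\klin$ does not depend on $P$. Thus $\kappa\le\klin/P$, and both are finite if $s\ge d$ and $\sup_\theta\E_\theta|t(U)|^2<\infty$.

\begin{theorem}\label{thm:ach}
Let all senders use a coset code for $t$ with distortion $D$, and let $T=\sum_it(U_i)$. For every $n$,
\begin{equation}\label{eq:decoder}
\hat T\triangleq\psi_{H,M}(Y-nb)+n(Mb+c)=T+\psi_{H,M}(Z)
\end{equation}
almost surely. In an exponential family model, $E_n^*\le D/n^2$ for every $n$, and $\limsup_nn^2E_n^*\le D+\beta$. In the product Bernoulli model, for every $n$,
\[
R_n^*\le\frac d{4(\sqrt n+1)^2}+\frac D{(n+\sqrt n)^2}.
\]
\end{theorem}

To describe specific codes, let
\[
m(a)=D(\sqrt a\,\Z,\,1/\sqrt a),\qquad a>0.
\]
This is the minimum mean squared error for an integer with a flat prior in Gaussian noise of variance $1/a$.

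\begin{proposition}\label{prop:codes}
Let $s\ge d$.

(a) In the Gaussian and Bernoulli models, $\klin\le d^2v/s$.

(b) In the Bernoulli model, $\kappa\le d\,m(4sP/d)$. Moreover $m(a)\le1/a$, and $m(a)=O(e^{-a/8})$ as $a\to\infty$.

(c) In the Gaussian model with $s\ge2d$, as $P\to\infty$,
\[
\kappa=O\big(P^{-s/d}(\ln P)^{s/d-1}\big).
\]

(d) In the Gaussian model with $d<s<2d$ and $q=2d-s$, as $P\to\infty$,
\[
\kappa\le(1+o(1))\,\frac{q(dB^2+q\sigma^2)}{sP}.
\]
\end{proposition}

Both results are proved in Section~\ref{sec:achproof}.

\section{Comparison to Uncoded Schemes}\label{sec:compare}

For the schemes of \cite[Cors.~1 and~2]{lbo}, the channel's contribution to the risk is asymptotic to $dv/(\lfloor s/d\rfloor Pn^2)$. Table~\ref{tab:compare} compares this with the optimal values, which are established in Section~\ref{sec:lower}. For Gaussian samples with $s=d$, the uncoded encoder is optimal to second order. For Bernoulli samples with $s=d$ it is also optimal, but a nonlinear decoder reduces the channel term exponentially in $P$. For Gaussian samples with $s\ge2d$, repetition loses a power of $P$.

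\begin{table*}
\centering
\caption{Coefficient of $n^{-2}$ contributed by the channel}
\label{tab:compare}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
 & uncoded schemes of \cite{lbo} & optimum $\kappa$ over all schemes\\ \hline\hline
Gaussian, $s=d$, every $P$ & $d(B^2+\sigma^2)/P$ & $d(B^2+\sigma^2)/P$\\
Gaussian, $d<s<2d$, $P\to\infty$ & $d(B^2+\sigma^2)/P$ & $\sim q(dB^2+q\sigma^2)/(sP)$, where $q=2d-s$\\
Gaussian, $s\ge2d$, $P\to\infty$ & $d(B^2+\sigma^2)/(\lfloor s/d\rfloor P)$ & $\asymp P^{-s/d}(\ln P)^{s/d-1}$\\
Bernoulli, $s=d$, every $P$ & $d/(4P)$ & $d\,m(4P)$, which is $O(e^{-P/2})$ for large $P$\\
both, $s\ge d$, $P\to0$ & $dv/(\lfloor s/d\rfloor P)$ & $\sim d^2v/(sP)$\\ \hline
\end{tabular}
\end{table*}

\begin{remark}
The Gaussian risk in \cite[Thm.~1]{lbo} is stated to be minimax among scale-and-offset encoders, but it lacks the negative term of \eqref{eq:gauss}. The proof there uses priors of unbounded variance, so it applies to an unrestricted mean. On the ball, shrinkage gives a smaller risk with the same encoder.
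\end{remark}

\section{Results for Lower Bounds}\label{sec:lower}

\subsection{Preliminaries}

For a law $Q$ on $\mathcal U$ and $\lambda>0$, define
\begin{multline}\label{eq:single}
\kappa_\lambda(t,Q)=\inf_{f,\eta,\chi}\Big\{\|\chi\|^2\\
+\lambda\,\E\big|\eta(f(U)+Z)-t(U)-\chi(Z)\big|^2\Big\}.
\end{multline}
Here $U\sim Q$, the encoder $f$ is admissible, and $\eta,\chi:\R^s\to\R^d$ are arbitrary. This is a problem with a single sender. The part of the error that is a function of the noise has weight one, and the rest has weight $\lambda$. Directly from the definition,
\begin{equation}\label{eq:change}
p_\theta\ge\epsilon Q\quad\Longrightarrow\quad\kappa_\lambda(t,p_\theta)\ge\kappa_{\epsilon\lambda}(t,Q).
\end{equation}

\subsection{Main lower bound}

\begin{theorem}\label{thm:main}
Let $t:\mathcal U\to\R^d$ be a statistic, $T=\sum_it(U_i)$, and $Q$ a reference law.

(a) If $\E_\theta|t(U)|^2<\infty$, then for every $n$, all admissible $f_1,\dots,f_n$ and every decoder $\hat T$,
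\[
\E_\theta|\hat T(Y)-T|^2\ge\kappa_n(t,p_\theta).
\]

(b) As $\lambda\to\infty$, $\kappa_\lambda(t,Q)$ increases to $\kappa(t)$. If $\kappa(t)$ is finite, some coset code attains it.

(c) If $P\to0$ and $\lambda P\to\infty$, then $P\kappa_\lambda(t,Q)\to\klin$. In particular, $P\kappa(t)\to\klin$ as $P\to0$.
\end{theorem}

We first apply this to the score $S_\theta=\nabla_\theta\ln p_\theta$. Call a model \emph{regular} if it satisfies conditions (i) and (ii) of \cite{lbo}: the square root of the joint density is almost everywhere continuously differentiable in each $\theta_j$, and the corresponding Fisher information is finite and continuous. Let $I_U$ and $I_Y$ be the Fisher information matrices of one sample and of $Y$.

\begin{corollary}\label{cor:fisher}
In a regular model with $[-B,B]^d\subset\Theta$, for every $n$,
\[
R_n^*\ge\frac{d^2}{\sup_\theta\big[n\tr I_U(\theta)-\kappa_n(S_\theta,p_\theta)\big]+d\pi^2/B^2}.
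\]
If $p_\theta$ is a reference law and $\kappa(S_\theta)<\infty$, then as $n\to\infty$,
\[
\sup_{f_1,\dots,f_n}\tr I_Y(\theta)=n\tr I_U(\theta)-\kappa(S_\theta)+o(1).
\]
\end{corollary}

Theorem~3 of \cite{lbo} assumes a $\rho$-sub-Gaussian score and has $ns\rho^2\log_2(1+nP)$ in place of the bracket. That assumption implies $\tr I_U\le d\rho^2$, so our bound is at least as strong whenever $s\log_2(1+nP)\ge d$. The second statement shows that the bracket is the best possible bound on $\tr I_Y(\theta)$, up to $o(1)$.

\subsection{Bounds for specific models}

For exponential families the lower bound meets Theorem~\ref{thm:ach}.

\begin{theorem}\label{thm:risk}
Fix $s\ge d$ and $P>0$. In every exponential family model, $\beta$ is finite and
\[
E_n^*=\frac{\kappa+\beta}{n^2}+o(n^{-2}).
\]
The Gaussian location model satisfies \eqref{eq:gauss}, and the product Bernoulli model satisfies \eqref{eq:bern}.

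If instead $P=P_n\to0$ with $nP_n\to\infty$, then $E_n^*\sim\klin/(n^2P_n)$ in every exponential family model. The same asymptotics hold for $R_n^*-d/(4(\sqrt n+1)^2)$ in the Bernoulli model.
\end{theorem}

The next result gives converses for the codes of Proposition~\ref{prop:codes}.

\begin{theorem}\label{thm:values}
Let $s\ge d$.

(a) In the Gaussian and Bernoulli models, $\klin=d^2v/s$.

(b) In the Bernoulli model with $s=d$, $\kappa=d\,m(4P)$ for every $P$.

(c) In the Gaussian model with $s\ge2d$, $\kappa\asymp P^{-s/d}(\ln P)^{s/d-1}$ as $P\to\infty$.

(d) In the Gaussian model with $s<2d$ and $q=2d-s$,
\[
\kappa\ge\frac{q(dB^2+q\sigma^2)}{sP}\quad\text{for every }P.
\]
Equality holds if $s=d$. Otherwise the ratio of the two sides tends to one as $P\to\infty$.
\end{theorem}

The proofs are in Section~\ref{sec:lowerproof}.

\section{Proofs of Achievability}\label{sec:achproof}

\subsection{Risk of a coset code}

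Let $\Lambda_y(z)=e^{\langle y,z\rangle-|y|^2/2}$. Since $\|\Lambda_y\|=e^{|y|^2/2}$, every square integrable $\chi$ satisfies
\begin{equation}\label{eq:shift}
|\E\chi(y+Z)|=|\E[\chi(Z)\Lambda_y(Z)]|\le e^{|y|^2/2}\|\chi\| .
\end{equation}

\begin{lemma}\label{lem:psi}
Let $H=V\oplus L$, $\psi=\psi_{H,M}$ and $D=D(H,M)$, and let $\Pi_V$ be the orthogonal projection onto $V$.

(i) $\psi(z+h)=\psi(z)+Mh$ for $h\in H$. The vector $\psi(Z)$ has mean zero and finite moments of all orders.

(ii) If for each $h\in H$ we have $\chi(z+h)=\chi(z)+Mh$ for almost every $z$, then $\|\chi\|^2\ge D$.

(iii) $|M\Pi_V|_F^2\le D$, and $|Mh|\le\sqrt D\,e^{|h|^2/2}$ for $h\in H$.
\end{lemma}

\begin{proof}
Part (i) holds because $\mu_H$ is $H$-periodic and $\mu_H(Z)$ is a conditional expectation of $Z$.

For (ii), put $\chi_0(z)=Mz-\chi(z)$. By Fubini's theorem, for almost every $z$ we have $\chi_0(z+h)=\chi_0(z)$ for almost every $h\in H$. Hence $\chi_0$ agrees almost everywhere with its $\varphi$-weighted average over $z+H$, which is a function of the coset. Among functions of $Z+H$, the one closest to $MZ$ in mean square is $M\mu_H(Z)$.

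For (iii), part (i) gives $\psi(Z)=M\Pi_VZ+\psi(Z-\Pi_VZ)$, a sum of independent centered terms. It also gives $Mh=\E\psi(h+Z)$, to which we apply \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We have $Y-nb=Z+\sum_i(f(U_i)-b)$, and the sum lies in $H$. Lemma~\ref{lem:psi}(i) gives \eqref{eq:decoder}. The error $\hat T-T$ is thus centered and independent of the samples. Projection onto the convex set $\Theta$ does not increase the loss, so we may use $\R^d$-valued estimators.

In an exponential family, put $W=\hat T/n-\theta$. Then $\E W=0$ and $n^2\E|W|^2=n\tr\Sigma_\theta+D$, so $E_n^*\le D/n^2$. Uniformly on $\Theta$, we also have $n\E WW^{\mathsf T}\to\Sigma_\theta$ and $\E|W|^4=O(n^{-2})$. For the estimator $\hat T/n+g(\hat T/n)/n$,
\begin{multline*}
n^2R(\theta)-n\tr\Sigma_\theta\\
=D+\E|g(\theta+W)|^2+2n\E\langle W,g(\theta+W)\rangle .
\end{multline*}
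Since $g(\theta+W)=g(\theta)+\nabla g(\theta)W+O(|W|^2)$, the right side tends to $D+\mathcal A_g(\theta)$ uniformly. Now take the infimum over $g$.

In the Bernoulli model, the estimator
\[
\theta_{\mathrm{HL}}(T)=\frac{T+\frac12\sqrt n\,\mathbf 1}{n+\sqrt n}
\]
has constant risk $d/(4(\sqrt n+1)^2)$ \cite{hl50}. Replacing $T$ by $\hat T$ adds $D/(n+\sqrt n)^2$.
\end{proof}

\subsection{Construction of the codes}

\begin{lemma}\label{lem:quant}
Let $r\ge d$ be an integer and $K\ge2$. There are a matrix $N\in\R^{d\times r}$ with $|N|_F\le C$ and a map $k:\R^d\to\Z^r$ such that, for all $u$,
\[
|u-Nk(u)|\le CK^{-r/d},\qquad|k(u)|\le CK(1+|u|).
\]
Here $C$ depends only on $r$ and $d$.
\end{lemma}

\begin{proof}
Let $\delta=K^{-(r-d)/d}$. For $\Gamma\in[0,1]^{d\times(r-d)}$, the lattice
\[
\big\{\big((k_1+\Gamma k_2)/\delta,\ k_2/K\big):k_1\in\Z^d,\ k_2\in\Z^{r-d}\big\}
\]
has covolume one. A nonzero point of sup-norm at most $\frac14$ must have $0<|k_2|_\infty\le K/4$, and there are at most $K^{r-d}$ such $k_2$. If $\Gamma$ is uniform, each $\Gamma k_2$ is uniform modulo $\Z^d$. So such a point exists with probability at most $K^{r-d}(\delta/2)^d<1$.

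Fix a $\Gamma$ with no such point. By Minkowski's second theorem all successive minima are at most $C$, and hence so is the covering radius. Let $k(u)=(k_1,k_2)$ index a lattice point nearest to $(Ku/\delta,0)$. Then $|k_1+\Gamma k_2-Ku|\le C\delta$ and $|k_2|\le CK$. The claims follow with $N=(I_d\ \ \Gamma)/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:codes}]
(a) Let $\alpha^2=sP/(dv)$. In the first $d$ channel uses, send $\alpha u$ in the Gaussian model and $\alpha(u-\frac12\mathbf 1)$ in the Bernoulli model. This is admissible, and $M=(I_d\ \ 0)/\alpha$ has $|M|_F^2=d^2v/(sP)$.

(b) Use the same encoder with $H=\alpha\Z^d\times\{0\}$. The distortion is $d\,m(\alpha^2)$. Lemma~\ref{lem:psi}(ii) with $\chi(z)=z/\sqrt a$ gives $m(a)\le1/a$. With $\chi(z)$ the integer nearest to $z/\sqrt a$, it gives
\[
m(a)\le\sum_{k\ge1}(2k-1)e^{-(2k-1)^2a/8}.
\]

(c) Apply Lemma~\ref{lem:quant} with $r=s-d$, and set
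\[
f(u)=\big(\alpha(u-Nk(u)),\ \gamma k(u)\big),
\]
with $H=\R^d\times\gamma\Z^r$ and $M=(I_d/\alpha\ \ N/\gamma)$. Then $Mf(u)=u$, and
\begin{align*}
\E_\theta|f(U)|^2&\le C(\alpha^2K^{-2r/d}+\gamma^2K^2),\\
D(H,M)&=d/\alpha^2+|N|_F^2\,m(\gamma^2).
\end{align*}
Choose $\gamma^2=8(s/d)\ln P$, $K=\epsilon\sqrt P/\gamma$ and $\alpha=\epsilon\sqrt PK^{r/d}$. For a small constant $\epsilon$ and large $P$, the encoder is admissible. The first term of $D$ is $O(P^{-1}(\ln P/P)^{r/d})$ and the second is $O(P^{-s/d})$.

(d) Part (c) used only that $\sup_\theta\E_\theta|U|^2<\infty$. Apply it to the last $s-d$ coordinates, with $2(s-d)$ channel uses and energy $P^{3/4}$. Their distortion is $O(P^{-3/2}\ln P)$. Send the first $q$ coordinates in the remaining $q$ channel uses with gain $\alpha$, where $\alpha^2(dB^2+q\sigma^2)=sP-P^{3/4}$. The product of the two codes is a coset code with distortion $q/\alpha^2+o(1/P)$.
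\end{proof}

\section{Proofs of Lower Bounds}\label{sec:lowerproof}

\subsection{Preliminaries}

The first lemma shows that a small penalty in \eqref{eq:single} forces an approximate version of the identity in Lemma~\ref{lem:psi}(i).

\begin{lemma}\label{lem:approx}
Given $f,\eta,\chi$ with $\|\chi\|<\infty$, put
\[
\xi(u,z)=\eta(f(u)+z)-t(u)-\chi(z),
\]
$\omega(u)=\|\xi(u,\cdot)\|$ and $F(y)=\E\chi(y+Z)$. For all $u,u',y$, with $h=f(u)-f(u')$,
\begin{multline}\label{eq:approx}
|F(y+h)-F(y)-t(u)+t(u')|\\
\le e^{|y|^2/2}\omega(u)+e^{|y+h|^2/2}\omega(u').
\end{multline}
\end{lemma}

\begin{proof}
Since $f(u)+z=f(u')+(z+h)$, the decoder $\eta$ cancels in
\[
\xi(u,z)-\xi(u',z+h)=\chi(z+h)-\chi(z)-t(u)+t(u').
\]
Put $z=y+Z$, take expectations and use \eqref{eq:shift}.
\end{proof}

The second lemma extracts a code from a sequence of encoders.

\begin{lemma}\label{lem:limit}
Let $U$ have a reference law $Q$, and let $f_1,f_2,\dots$ be admissible for a fixed $P$. There are a subsequence and a random pair $(U,X)$, with $U\sim Q$, having the following properties.

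(i) $(t(U),f_j(U))$ converges in law to $(t(U),X)$.

(ii) Let $(U',X')$ be an independent copy of $(U,X)$. If a closed subgroup $H$ and a matrix $M$ satisfy
\begin{equation}\label{eq:diff}
X-X'\in H,\qquad t(U)-t(U')=M(X-X')
\end{equation}
almost surely, then there is a coset code with this $H$ and $M$.
\end{lemma}

\begin{proof}
By \eqref{eq:power}, the $f_j(U)$ are tight under each $p_\theta$. They are tight under $Q$ because $Q$ is absolutely continuous with respect to some $p_\theta$. So $(U,f_j(U))$ converges in law along a subsequence to a pair $(U,X)$. The first marginal is fixed, and bounded continuous functions are dense in $L^1(Q)$. Therefore
\[
\E[w(U)\phi(f_j(U))]\to\E[w(U)\phi(X)]
\]
for all $w\in L^1(Q)$ and bounded continuous $\phi$. Characteristic functions now give (i). Taking $w=w_\theta\triangleq dp_\theta/dQ$ and $\phi(x)=\min(|x|^2,A)$, and letting $A\to\infty$, gives $\E[w_\theta(U)|X|^2]\le sP$ for all $\theta$.

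For (ii), by Fubini's theorem we can fix a value $(u',x')$ of the copy for which \eqref{eq:diff} holds almost surely. Set $b=x'$ and $c=t(u')-Mx'$. Let $f(u)$ be the lexicographically first point of least norm in the closed set
\[
\{x\in b+H:Mx+c=t(u)\},
\]
or zero if the set is empty. As a function of $t(u)$ the set has a closed graph, so this selection is Borel. Almost surely the set contains $X$, and then $|f(U)|\le|X|$. Hence $f$ is admissible.
\end{proof}

\subsection{Proof of main lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Phi=\hat T(Y)-T$, which we may assume square integrable. Define
\[
\chi(Z)=\E[\Phi\mid Z],\qquad\xi_i=\E[\Phi\mid U_i,Z]-\chi(Z).
\]
Given $Z$, the $\xi_i$ are independent and centered. So $\chi(Z),\xi_1,\dots,\xi_n$ are mutually orthogonal, and each is an orthogonal projection of $\Phi$. By Bessel's inequality,
\[
\E|\Phi|^2\ge\|\chi\|^2+\sum_i\E|\xi_i|^2\ge\|\chi\|^2+n\min_i\E|\xi_i|^2 .
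\]
Because the channel is additive,
\[
\E[\Phi\mid U_i,Z]=\eta_i(f_i(U_i)+Z)-t(U_i),
\]
where
\[
\eta_i(y)=\E\Big[\hat T\Big(y+\sum_{l\ne i}f_l(U_l)\Big)-\sum_{l\ne i}t(U_l)\Big].
\]
This expectation exists for almost every $y$, since $\hat T(Y)$ is integrable and $f_i(U_i)+Z$ has a positive density. Set $\eta_i=0$ elsewhere. For the minimizing $i$, the triple $(f_i,\eta_i,\chi)$ has value at most $\E|\Phi|^2$ in \eqref{eq:single}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For a coset code, take $\chi=\psi_{H,M}$ and let $\eta$ be the decoder \eqref{eq:decoder} with $n=1$. The penalty vanishes, so $\kappa_\lambda\le\kappa$. Also $\kappa_\lambda$ is nondecreasing in $\lambda$. Let $\bar\kappa$ be its limit. It remains to construct a coset code of distortion at most $\bar\kappa$ when $\bar\kappa<\infty$.

\emph{Step 1: passing to the limit.} Choose $(f_j,\eta_j,\chi_j)$ with value at most $\bar\kappa+1/j$ at $\lambda=j$, and define $\omega_j,F_j$ as in Lemma~\ref{lem:approx}. Then $\E\omega_j(U)^2\to0$. Along a subsequence, Lemma~\ref{lem:limit} applies, and $\chi_j$ converges weakly in $L^2(\varphi)$ to some $\chi$ with $\|\chi\|^2\le\bar\kappa$.

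The map $y\mapsto\Lambda_y$ is continuous in norm, so it sends compact sets to compact sets. Hence $F_j$ converges locally uniformly to the continuous function $F(y)=\E\chi(y+Z)$.

Fix $y$ and evaluate \eqref{eq:approx} at independent $U,U'\sim Q$. The right side tends to zero in probability, since $f_j(U)-f_j(U')$ is tight. The left side converges in law by Lemma~\ref{lem:limit}(i). Therefore
\begin{equation}\label{eq:exact}
F(y+X-X')-F(y)=t(U)-t(U')
\end{equation}
almost surely. By continuity, \eqref{eq:exact} holds almost surely for all $y$ at once.

\emph{Step 2: the subgroup.} Let $H$ be the set of $h$ such that
\[
F(y+h)-F(y)=F(h)-F(0)\quad\text{for all }y.
\]
This is a closed subgroup, and $h\mapsto F(h)-F(0)$ is a continuous homomorphism on it. Write $H=V\oplus L$. The homomorphism is linear on $V$, and the generators of $L$ are linearly independent vectors in $V^\perp$. So it is the restriction of a linear map $M$. Now \eqref{eq:exact} implies \eqref{eq:diff}, and Lemma~\ref{lem:limit}(ii) provides a coset code with this $H$ and $M$.

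\emph{Step 3: its distortion.} Fix $h\in H$, and let $\zeta(z)=\chi(z+h)-\chi(z)-Mh$. For every $y$, the variable $\zeta(y+Z)$ is integrable with mean zero. The two-sided Laplace transform of $\zeta\varphi$ thus vanishes on $\R^s$, so $\zeta=0$ almost everywhere. Lemma~\ref{lem:psi}(ii) gives $D(H,M)\le\|\chi\|^2\le\bar\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We know that $P\kappa_\lambda\le P\kappa\le\klin$. Suppose $P_j\to0$, $\lambda_jP_j\to\infty$ and $P_j\kappa_{\lambda_j}\to\bar\kappa<\infty$. We must show $\klin\le\bar\kappa$.

Choose triples within $1$ of the infimum in \eqref{eq:single}. Then $P_j\|\chi_j\|^2\le\bar\kappa+o(1)$ and $\E\omega_j(U)^2\to0$. Put
\[
\bar f_j=f_j/\sqrt{P_j},\qquad M_j=\sqrt{P_j}\,\E[\chi_j(Z)Z^{\mathsf T}].
\]
Bessel's inequality gives $|M_j|_F^2\le P_j\|\chi_j\|^2$. Along a subsequence, $M_j\to M$ with $|M|_F^2\le\bar\kappa$, and Lemma~\ref{lem:limit} applies to $\bar f_j$ with power one.

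Since $\|\Lambda_h-1-\langle h,\cdot\rangle\|^2=e^{|h|^2}-1-|h|^2$, we have
\[
\big|F_j(h)-F_j(0)-M_jh/\sqrt{P_j}\big|\le\|\chi_j\|\,|h|^2\quad\text{for }|h|\le1 .
\]
At $h=\sqrt{P_j}(\bar f_j(U)-\bar f_j(U'))$, both $h$ and this bound tend to zero in probability. Hence \eqref{eq:approx} with $y=0$ shows that
\[
t(U)-t(U')-M_j(\bar f_j(U)-\bar f_j(U'))\to0
\]
in probability. So \eqref{eq:diff} holds with $H=\R^s$, and Lemma~\ref{lem:limit}(ii) gives $\klin\le|M|_F^2\le\bar\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
Let $T=\sum_iS_\theta(U_i)$. For a regular model and a channel with bounded density, $\tr I_Y(\theta)=\E_\theta|\E_\theta[T\mid Y]|^2$ \cite[Eq.~(1)]{bo}. Hence
\[
n\tr I_U(\theta)-\tr I_Y(\theta)=\min_{\hat T}\E_\theta|\hat T(Y)-T|^2 .
\]
By Theorem~\ref{thm:main}(a), this is at least $\kappa_n(S_\theta,p_\theta)$. The first claim follows from the van Trees inequality in the form
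\[
\sup_\theta R(\theta)\ge\frac{d^2}{\sup_\theta\tr I_Y(\theta)+d\pi^2/B^2},
\]
as used in \cite{bho,lbo}. The second follows from Theorem~\ref{thm:main}(b) and \eqref{eq:decoder}.
\end{proof}

\subsection{Specific problem instances}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
The upper bounds come from Theorem~\ref{thm:ach}. We prove the lower bounds and compute $\beta$.

\emph{Exponential families.} Fix a scheme, and put $\Delta=n\hat\theta(Y)-T$ and $g(\theta)=\E_\theta\Delta$. Since $\hat\theta$ is bounded, $g$ is smooth near $\Theta$, and after a cutoff it is allowed in the definition of $\beta$. The score of the sample is $\Sigma_\theta^{-1}(T-n\theta)$, so
\[
\E_\theta\langle T-n\theta,\Delta\rangle=\tr(\Sigma_\theta\nabla g(\theta)).
\]
Expanding $n^2R(\theta)=\E_\theta|T-n\theta+\Delta|^2$ gives the identity
\[
n^2R(\theta)-n\tr\Sigma_\theta=\mathcal A_g(\theta)+\E_\theta|n\hat\theta(Y)-g(\theta)-T|^2 .
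\]
For each fixed $\theta$, the last term is at least $\kappa_n(t,p_\theta)$ by Theorem~\ref{thm:main}(a).

By compactness, the pointwise minimum over $\Theta$ of the densities $p_\theta$ is positive. Normalizing it gives a reference law $Q$ and an $\epsilon>0$ with $p_\theta\ge\epsilon Q$ for all $\theta$. By \eqref{eq:change}, for every $n$ and $P$,
\begin{equation}\label{eq:finite}
n^2E_n^*\ge\beta+\kappa_{\epsilon n}(t,Q).
\end{equation}

To see that $\beta$ is finite, take a smooth $\phi$ supported inside $\Theta$ with $\int\phi^2=1$. Let $w=\phi\operatorname{div}\Sigma+2\Sigma\nabla\phi$. Integration by parts gives
\begin{equation}\label{eq:parts}
\int\mathcal A_g\phi^2=\int\big(|g\phi|^2-2\langle g\phi,w\rangle\big)\ge-\int|w|^2 .
\end{equation}
Both claims about $E_n^*$ now follow from \eqref{eq:finite} and Theorem~\ref{thm:main}(b),(c). For the second, note that $\klin\ge\tr\Sigma_\theta/s>0$, so $\beta$ is negligible compared with $\klin/P_n$.

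\emph{Gaussian model.} Let $\phi$ be the normalized first Dirichlet eigenfunction of the ball $\Theta$. Its eigenvalue is $\mathrm j_d^2/(dB^2)$. As $\phi$ vanishes on the boundary, \eqref{eq:parts} still holds, with $w=2\sigma^2\nabla\phi$. Thus $\beta\ge-4\sigma^4\mathrm j_d^2/(dB^2)$.

Conversely, let $\phi$ be the first eigenfunction of a larger concentric ball, and take $g=2\sigma^2\nabla\ln\phi$ near $\Theta$. Then $\mathcal A_g=4\sigma^4(\nabla^2\phi)/\phi$, which is $-4\sigma^4$ times the eigenvalue of that ball. Letting the ball shrink to $\Theta$ gives equality, and hence \eqref{eq:gauss}.

\emph{Bernoulli model.} Let $\pi_n$ be the product of $d$ copies of $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$. Under this prior, $\theta_{\mathrm{HL}}(T)$ is the posterior mean given the samples and $Z$. So the Bayes risk of any scheme is
\[
\frac d{4(\sqrt n+1)^2}+\int\E_\theta|\hat\theta(Y)-\theta_{\mathrm{HL}}(T)|^2\,d\pi_n(\theta).
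\]
Let $Q$ be uniform on $\{0,1\}^d$. For $\theta\in[\frac14,\frac34]^d$ we have $p_\theta\ge2^{-d}Q$. For these $\theta$, Theorem~\ref{thm:main}(a) and \eqref{eq:change} bound the integrand below by $\kappa_{2^{-d}n}(t,Q)/(n+\sqrt n)^2$. Since $\pi_n([\frac14,\frac34]^d)\to1$, Theorem~\ref{thm:main}(b),(c) completes the proof.
\end{proof}

\subsection{Evaluation of the constants}

\begin{proof}[Proof of Theorem~\ref{thm:values}(a) and (d)]
Let $f$ be admissible. Suppose that, under a mixture of the $p_\theta$, the vector $W=Nf(U)$ has covariance $v'\Pi$, where $\Pi$ is an orthogonal projection of rank $q$. By Cauchy--Schwarz,
\[
qv'=\E\langle N^{\mathsf T}(W-\E W),f(U)\rangle\le\big(v'|N|_F^2\,sP\big)^{1/2},
\]
that is,
\begin{equation}\label{eq:cs}
|N|_F^2\ge q^2v'/(sP).
\end{equation}
For (a), take $N=M$. Let $\theta$ be uniform on the boundary sphere in the Gaussian model, and $\theta=\frac12\mathbf 1$ in the Bernoulli model. The covariance is $vI_d$, so \eqref{eq:cs} matches Proposition~\ref{prop:codes}(a).

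For (d), consider a coset code with $H=V\oplus L$ in the Gaussian model. Almost surely $U$ lies in a countable union of translates of $MV$. Since $U$ has a density, $MV=\R^d$, and so
\begin{equation}\label{eq:dim}
\dim V^\perp\le s-d .
\end{equation}
Hence there is an orthogonal projection $\Pi$ on $\R^d$, of rank $q=2d-s$, with $\Pi M(I_s-\Pi_V)=0$. With $N=\Pi M\Pi_V$ we get $\Pi U=Nf(U)+\Pi c$.

Let $\theta$ be uniform on the sphere of radius $B\sqrt d$ in the range of $\Pi$. Then $\Pi U$ has covariance $(dB^2/q+\sigma^2)\Pi$. Lemma~\ref{lem:psi}(iii) and \eqref{eq:cs} give
\[
D(H,M)\ge|N|_F^2\ge q(dB^2+q\sigma^2)/(sP).
\]
The upper bounds are Proposition~\ref{prop:codes}(a) and (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}(c)]
Only the lower bound remains. Take a coset code with $H=V\oplus L$ and distortion $D$. Put
\[
r=s-d,\qquad A=\sqrt{2sP},\qquad\ell=\sqrt{(\ln A)/(4d)},
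\]
and let $P$ be large enough that $1\le\ell\le A$. Let $\mathcal C=\{x\in b+H:|x|\le A\}$. Under $\theta=0$, Markov's inequality shows that $U\in M\mathcal C+c$ with probability at least $\frac12$. Thus $\operatorname{vol}(M\mathcal C)\ge\frac12(2\pi\sigma^2)^{d/2}$. We claim that
\begin{equation}\label{eq:vol}
\operatorname{vol}(M\mathcal C)\le C(A/\ell)^r(A\sqrt D)^d .
\end{equation}
This gives $D\ge C^{-1}A^{-2}(\ell/A)^{2r/d}$, which is the required bound.

\emph{Case 1: every nonzero vector of $L$ is longer than $\ell$.} By \eqref{eq:dim} and a packing bound, $\mathcal C$ meets at most $(3A/\ell)^r$ translates of $V$. By Lemma~\ref{lem:psi}(iii), the image under $M$ of each intersection has diameter at most $2A\sqrt D$. This proves \eqref{eq:vol}.

\emph{Case 2: $L$ has a nonzero vector of length at most $\ell$.} Some multiple $h_0$ of it has $\ell/2\le|h_0|\le\ell$. The space $(V+\R h_0)^\perp$ has dimension at most $r-1$. So we can split $\mathcal C$ into at most $CA^{r-1}$ pieces whose projections on this space have diameter at most one.

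Consider the difference of two points in one piece. Rounding its coefficient along $h_0$, write it as $x+kh_0+h$ with $x\in V$, $k\in\Z$ and $h\in L$, where
\[
|x|\le2A,\qquad|k|\le5A,\qquad|h|^2\le1+\ell^2/4\le2\ell^2 .
\]
By Lemma~\ref{lem:psi}(iii), the image of each piece has diameter at most $8A\sqrt D\,e^{\ell^2}$. Since $e^{d\ell^2}=A^{1/4}$, we get $\operatorname{vol}(M\mathcal C)\le CA^{r-3/4}(A\sqrt D)^d$. This implies \eqref{eq:vol} for large $A$.
\end{proof}

In the Bernoulli model we must also rule out an unequal division of power between the coordinates. The derivative formulas in the next proof are periodic versions of those in \cite{guo}. The use of the triple product is as in \cite{montgomery}.

\begin{lemma}\label{lem:convex}
The function $m$ is decreasing and convex.
\end{lemma}

\begin{proof}
Let $w(x)=\sqrt{a/2\pi}\sum_{k\in\Z}e^{-a(x-k)^2/2}$. Let $J$ be an integer random variable with weights proportional to these summands, and let $c_j(x)$ be its cumulants. Then $m(a)=\int c_2w$, where integrals are over $x\in[0,1]$. Direct differentiation gives
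\begin{gather*}
\partial_xc_j=ac_{j+1},\quad\partial_x\ln w=a(c_1-x),\quad\partial_aw=-\frac{w_{xx}}{2a^2},\\
\partial_ac_2=(x-c_1)c_3-\tfrac12c_4-c_2^2 .
\end{gather*}
For smooth $G(a,x)$ of period one in $x$, integration by parts and $\int(G_xw)_x=0$ give
\[
\frac d{da}\int Gw=\int\Big(\partial_aG+\frac{c_1-x}aG_x+\frac{G_{xx}}{2a^2}\Big)w .
\]
Taking $G=c_2$ and then $G=c_2^2$, we obtain
\[
m'=-\int c_2^2w<0,\qquad m''=\int(2c_2^3-c_3^2)w .
\]
By Cauchy--Schwarz, $c_3^2=\operatorname{cov}(J,(J-c_1)^2)^2\le c_2(c_4+2c_2^2)$. Hence
\begin{equation}\label{eq:m2}
m''\ge-\int c_2c_4w=\frac1{a^2}\int(c_2)_x\,(c_2w)_x .
\end{equation}
Both $c_2$ and $w$ are positive, even and periodic. We will show that on $[0,\frac12]$, $w$ is nonincreasing and $c_2w^2$ is nondecreasing. Then $c_2$ and $c_2w$ are both nondecreasing there, and \eqref{eq:m2} is nonnegative.

With $\nu=e^{-\pi^2/a}$, Jacobi's triple product shows that $\vartheta(x)=\sum_ke^{-a(x-k)^2}$ is a positive multiple of
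\[
\prod_{i\ge1}\big(1+2\nu^{2i-1}\cos2\pi x+\nu^{4i-2}\big).
\]
Each factor is a positive, increasing, affine function of $\cos2\pi x$. So $\vartheta$ is an increasing convex function of $\cos2\pi x$. With $a/2$ in place of $a$, this proves the claim about $w$.

Next,
\[
c_2w^2=\frac a{4\pi}\sum_{k,l}(k-l)^2e^{-a(k-l)^2/4}\,e^{-a(x-(k+l)/2)^2}
\]
is a nonnegative combination of $\vartheta(x)$ and $\vartheta(x+\frac12)$. It therefore equals $\Omega(\cos2\pi x)$ for a smooth convex function $\Omega$ on $[-1,1]$. We need $\Omega$ to be nonincreasing. By convexity it suffices that $\Omega'(1)\le0$, which is equivalent to $(c_2w^2)_{xx}\ge0$ at $x=0$.

At $x=0$ we have $c_1=c_3=0$, so
\[
\frac{(c_2w^2)_{xx}}{c_2w^2}=a^2\Big(\frac{c_4}{c_2}+2c_2-\frac2a\Big)=-\frac{2a}{c_2}\,\partial_a(ac_2).
\]
Finally, $ac_2(0)=-2\tau\vartheta_3'(\tau)/\vartheta_3(\tau)$, where $\vartheta_3(\tau)=\sum_ke^{-\pi\tau k^2}$ and $\tau=a/2\pi$. Faulhuber and Steinerberger \cite[Thm.~4.1]{fs} proved that $\tau\vartheta_3'(\tau)/\vartheta_3(\tau)$ is increasing on $(0,\infty)$. Hence $\partial_a(ac_2(0))\le0$, as required.
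\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}(b)]
A coset code satisfies $u=Mf(u)+c$ on all of $\{0,1\}^d$. So the square matrix $M$ is invertible, and $f(u)=M^{-1}(u-c)$. The columns $h_1,\dots,h_d$ of $M^{-1}$ are differences of values of $f$, and thus belong to $H$. The power constraint at $\theta=\frac12\mathbf 1$ gives $\sum_j|h_j|^2\le4dP$.

The $j$th coordinate $\psi_j$ of $\psi_{H,M}$ satisfies $\psi_j(z+h_j)=\psi_j(z)+1$. Condition on the component of $Z$ orthogonal to $h_j$, and apply Lemma~\ref{lem:psi}(ii) in one dimension. This gives $\|\psi_j\|^2\ge m(|h_j|^2)$. By Lemma~\ref{lem:convex},
\[
D(H,M)\ge\sum_jm(|h_j|^2)\ge d\,m(4P).
\]
Proposition~\ref{prop:codes}(b) attains this value.
\end{proof}

\section{Conclusions}\label{sec:concl}

With many senders, an error that depends on the samples accumulates across them, while an error that depends only on the channel noise is incurred once. We showed that this reduces the search over all schemes to a search over closed subgroups of the signal space. The result is the minimax risk of over-the-air estimation up to $o(n^{-2})$, for every $s\ge d$ and every fixed power, in both models of \cite{lbo}, together with an extension to exponential families.

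Some questions remain. The bound \eqref{eq:finite} holds for every $n$, but our proof that $\kappa_\lambda\to\kappa$ uses compactness. It gives no rate, and it does not cover $d$, $s$ or $P$ growing with $n$. For $s>d$ and intermediate $P$, we know $\kappa$ through its variational formula and have no closed form. We have also not addressed the rate of convergence when $s<d$.

\end{document}
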